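# A short convergence proof for derivative-free Inexact Restoration with sufficient decrease

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the global convergence of IR-DFO, the derivative-free Inexact Restoration method of Arouxét, Echebest and Pilotta. The hypotheses on the problem and the models are theirs: a compact box, Lipschitz derivatives, uniformly accurate interpolation and successful restoration. The line search must enforce the sufficient decrease used in their proof, with a small enough cut-off. An example shows that the theorem is false with the simple decrease test printed in their algorithm. The proof rests on one inequality: at every trial point, the predicted reduction dominates a fixed fraction of the decrease of the objective in the tangent step. It follows that the whole sequence of projected gradients tends to zero, and that every limit point satisfying the Mangasarian–Fromovitz condition is a KKT point.

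## 1. Introduction

We consider the problem

$$\min f(x)\quad\text{subject to}\quad x\in\Omega,\ \ C(x)=0,\tag{1}$$

in which $\Omega=\{x\in\mathbb R^n: L\le x\le U\}$ with $L<U$. The functions $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are continuously differentiable, but only their values can be computed.

The Inexact Restoration (IR) method of Martínez and Pilotta [1] alternates a step toward feasibility with a trust-region step on the linearized constraints. Versions that avoid the gradient of $f$ appear in [2,3]. The algorithm IR-DFO of Arouxét, Echebest and Pilotta [4] avoids the Jacobian of $C$ as well. Their main result [4, Theorems 2–4 and 6–8] says that the algorithm is well defined and that, in an infinite run:

- the infeasibility tends to zero;
- the projected gradient tends to zero along a subsequence;
- a limit point of that subsequence is a Karush–Kuhn–Tucker (KKT) point if it satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ).

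Their proof, the only one we know for this algorithm, follows [1]. It assumes that the projected gradients stay away from zero, treats feasible and infeasible iterates separately, and compares the trust-region radius with the infeasibility until a contradiction appears.

Shorter theories exist for other IR algorithms. Fischer and Friedlander [5] use a line search and fix the penalty parameter before the tangent step. They bound this parameter from below and then sum twice, first the merit function and then the objective. Complexity results and a general framework are developed in [6,7]. Trust-region IR methods for finite sums are analyzed in [8,9], where feasible and infeasible iterates are again separated and the infeasibility takes only finitely many values.

We keep the penalty update, the acceptance test and the radius update of IR-DFO. The simplification comes from Lemma 2, which holds at every trial point, whether or not it is accepted and whether or not the iterate is feasible. This lemma and the short proof of Theorem 3 replace Lemmas 3–7 and Theorem 6 of [4]. The radius is never compared with the infeasibility, and one telescoping sum gives both feasibility and optimality. The conclusions hold for the whole sequence.

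The other ingredients are known. The lower bound on the penalty parameter adapts the idea of [5]. Deducing feasibility from the actual reductions goes back to [1], and the shift of $f$ that we use to sum them appears in [9, (3.26)]. Bounding the accepted radius from below and normalizing multipliers are textbook arguments [10,11].

One correction to [4] is unavoidable. Its line search is printed with a simple decrease test and an arbitrary cut-off, whereas the proof of its Theorem 5 uses sufficient decrease. Read literally, the convergence theorem is false (Section 5). We prove it with the sufficient decrease test and a small enough cut-off. Remark 3 covers any other reading under which Theorem 5 of [4] holds, and also the printed line search when $\nabla f$ has Lipschitz constant less than 2.

Section 2 recalls the IR scheme. Section 3 states the algorithm and proves two lemmas, and Section 4 proves convergence. Section 5 contains the example and Section 6 concludes.

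**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $C'$ for the Jacobian of $C$, $e_j$ for the coordinate vectors, and $P_\pi$ for the projection onto a closed convex set $\pi$.

## 2. Inexact Restoration methods

The infeasibility and the merit function are

$$h(x)=\|C(x)\|,\qquad \psi(x,\theta)=\theta f(x)+(1-\theta)h(x),\qquad \theta\in[0,1].$$

Fix $\alpha\in(0,1)$ and $\beta>1$. From the iterate $x^k\in\Omega$, the Restoration phase seeks $y^k\in\Omega$ with

$$\|y^k-x^k\|\le\beta h(x^k),\qquad h(y^k)\le\alpha h(x^k).\tag{2}$$

The resulting gain in feasibility is

$$a_k:=h(x^k)-h(y^k)\ge(1-\alpha)h(x^k)\ge0.\tag{3}$$

The Optimization phase then produces trial points $z^{k,0},z^{k,1},\dots$. They are judged by their predicted and actual reductions,

$$\mathrm{Pred}_{k,i}(\theta)=\theta\,[f(x^k)-f(z^{k,i})]+(1-\theta)a_k,\tag{4}$$

$$\mathrm{Ared}_{k,i}(\theta)=\psi(x^k,\theta)-\psi(z^{k,i},\theta)=\mathrm{Pred}_{k,i}(\theta)-(1-\theta)[h(z^{k,i})-h(y^k)].\tag{5}$$

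## 3. Inexact Restoration without derivatives

### 3.1. Hypotheses and basic estimates

Take $n+1$ affinely independent points, one of which is the center $y\in\Omega$. Their radius $\Delta$ is their largest distance from $y$. The derivatives of the affine interpolants of $f$ and $C$ at these points are the *simplex gradient* $g$ and the *simplex Jacobian* $A$. The following hypotheses of [4] are in force throughout.

**(A1)** The box $\Omega$ is compact. Its diameter is denoted by $R$.

**(A2)** $C'$ is Lipschitz on $\Omega$ with constant $L_1$.

**(A3)** $\nabla f$ is Lipschitz on $\Omega$ with constant $L_2$.

**(A4)** There is a constant $\kappa$ such that all simplex gradients and Jacobians computed by the algorithm satisfy
$$\|g-\nabla f(y)\|\le\kappa\Delta,\qquad \|A-C'(y)\|\le\kappa\Delta.$$

Hypothesis (A4) is the uniform interpolation bound assumed in [4, (12)–(13)]. We enlarge $\kappa$ so that $\kappa\ge\max\{1,L_1,L_2\}$.

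Suppose that $g$ and $A$ come from sets with center $y$ and radius at most $r$. Define

$$\pi=\{z\in\Omega: A(z-y)=0\},\qquad d=P_\pi(y-g)-y.\tag{6}$$

Then $\|d\|\le R$, and $y+td\in\pi$ for $0\le t\le1$. Since $y\in\pi$, the projection inequality gives $\langle -g-d,-d\rangle\le0$, that is,

$$\langle g,d\rangle\le-\|d\|^2.\tag{7}$$

For $z\in\pi$ and $s=\|z-y\|$, Taylor's formula and (A2)–(A4) give

$$f(z)\le f(y)+\langle g,z-y\rangle+\kappa s(r+s),\qquad h(z)\le h(y)+\kappa s(r+s).\tag{8}$$

The second inequality uses $C'(y)(z-y)=(C'(y)-A)(z-y)$.

### 3.2. The algorithm

**Algorithm 1 (IR-DFO).** The data are $x^0\in\Omega$, the constants $\alpha,\beta$, numbers $\theta_{-1},\epsilon_M\in(0,1)$ and $\delta_{\min}>0$, and positive sequences with $\sum\omega_k<\infty$ and $r_k\to0$. Iteration $k\ge0$ runs as follows.

**Step 0.** Put $\nu_k=\min\{\theta_{-1},\dots,\theta_{k-1}\}$ and $\theta_{k,-1}=\min\{1,\nu_k+\omega_k\}$.

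**Step I.** Find $y^k\in\Omega$ satisfying (2). Stop if this fails.

**Step II.** Compute $g_k$ and $A_k$ from sets with center $y^k$ and radius at most $r_k$. Define $\pi_k$ and $d_k$ by (6).

**Step III.** Choose $\delta_{k,0}\ge\delta_{\min}$. For $i=0,1,\dots$, until $x^{k+1}$ is defined:

- (a) Obtain from Algorithm 2 a point with
$$z^{k,i}\in\pi_k,\qquad\|z^{k,i}-y^k\|\le\delta_{k,i},\qquad f(z^{k,i})\le f(y^k).\tag{9}$$
- (b) Let $\theta_{k,i}$ be the largest $\theta\in[0,\theta_{k,i-1}]$ with
$$\mathrm{Pred}_{k,i}(\theta)\ge a_k/2.\tag{10}$$
Write $\mathrm{Pred}_{k,i}$ and $\mathrm{Ared}_{k,i}$ for the values at $\theta_{k,i}$.
- (c) If $\mathrm{Ared}_{k,i}\ge0.1\,\mathrm{Pred}_{k,i}$, *accept* the trial: $x^{k+1}=z^{k,i}$ and $\theta_k=\theta_{k,i}$.
- (d) Otherwise, if $h(x^k)=0$ and $\delta_{k,i}\le\min\{\epsilon_M,r_k\}$, take a *null step*: $x^{k+1}=x^k$ and $\theta_k=\theta_{k,i}$.
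- (e) Otherwise choose $\delta_{k,i+1}\in[0.1\,\delta_{k,i},\,0.9\,\delta_{k,i}]$.

**Algorithm 2 (Trial point).** The data are $\sigma,\gamma,\eta\in(0,1)$ and cut-offs $\mathrm{tol}_k>0$. At the start of Step III, the direction is $d=d_k$.

**Search.** If $d\ne0$, put $t_{\max}=\min\{1,\delta_{k,i}/\|d\|\}$ and consider the test

$$f(y^k+td)\le f(y^k)-\sigma t\|d\|^2.\tag{11}$$

For $i=0$, let $t$ be the first of $t_{\max},t_{\max}/2,\dots$ that satisfies (11) or is at most $\mathrm{tol}_k$. For $i>0$, let $t$ be the largest number in $(0,t_{\max}]$ satisfying (11), if there is one. The search succeeds if it yields a $t$ satisfying (11). In that case return any point with (9) and

$$f(z^{k,i})\le\max\{f(y^k+td),\ f(y^k)-\gamma,\ f(y^k)-\eta\|d\|\delta_{k,i}\},\tag{12}$$

for instance $y^k+td$.

**Fallback.** If $d=0$ or the search fails, return any point with (9), for instance $y^k$. The direction $d$ may then be recomputed from a new interpolation set with center $y^k$ and radius at most $r_k$.

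The cut-off must not end the search too early:

**(A5)** For all large $k$, $\ \mathrm{tol}_k\le\tau:=(1-\sigma)/(2\kappa)$.

A small fixed cut-off satisfies (A5). So does $\mathrm{tol}_k=r_k$, which requires no knowledge of $\kappa$.

**Remark 1.** Test (11) and hypothesis (A5) are the correction announced in Section 1. The test printed in [4] is $f(y^k+td)<f(y^k)$, while the proof of [4, Theorem 5] uses (11) with $\sigma=1/40$. In all other respects the description above allows every run allowed in [4]. There, the fallback polls a positive spanning set, the interpolation radius is also bounded by $\beta h(x^k)$ at infeasible iterates, and a stopping test may end the run. We need none of these features.

### 3.3. Estimates for the trial points

The first lemma is the usual Armijo estimate.

**Lemma 1.** *There is $c>0$, independent of $k$ and $i$, such that if $\mathrm{tol}_k\le\tau$ and $r_k\le\tau\|d_k\|$, then every trial of iteration $k$ satisfies*

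$$f(y^k)-f(z^{k,i})\ge c\,\|d_k\|\min\{\|d_k\|,\delta_{k,i}\}.\tag{13}$$

**Proof.** Note that $d_k\ne0$ and $\tau<1$. For $0<t\le\tau$, (7) and (8) give

$$f(y^k+td_k)-f(y^k)\le-t\|d_k\|^2+\kappa t\|d_k\|(r_k+t\|d_k\|)\le-(1-2\kappa\tau)\,t\|d_k\|^2,$$

which is (11). Hence every search succeeds, $d$ remains equal to $d_k$, and the chosen step satisfies $t\ge\min\{\tau/2,\delta_{k,i}/\|d_k\|\}$. By (11), (12) and $\|d_k\|\le R$, inequality (13) holds with $c=\min\{\sigma\tau/2,\ \gamma/R^2,\ \eta\}$. ∎

The second lemma transfers this decrease to the predicted reduction, with no error term for the infeasibility.

**Lemma 2.** *There is $\bar\theta>0$ such that every trial of every iteration satisfies*

$$\mathrm{Pred}_{k,i}\ge\frac{\bar\theta}{2}\,[f(y^k)-f(z^{k,i})].\tag{14}$$

**Proof.** Put $K=\frac{\beta}{1-\alpha}\max_\Omega\|\nabla f\|$ and $\bar\theta=\min\{\theta_{-1},\,1/(2+2K)\}$. By (2) and (3),

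$$f(y^k)-f(x^k)\le Ka_k.\tag{15}$$

Since $f(z^{k,i})\le f(y^k)$, it follows that $\mathrm{Pred}_{k,i}(\bar\theta)\ge(1-\bar\theta-\bar\theta K)a_k\ge a_k/2$. Thus $\bar\theta$ always satisfies (10). Step III(b) takes the largest admissible value, and Step 0 never goes below the smallest earlier value. By induction, $\theta_{k,i}\ge\bar\theta$ for all $k$ and $i$.

By (4) and (10), $\mathrm{Pred}_{k,i}$ is nonnegative and at least $\theta_{k,i}[f(x^k)-f(z^{k,i})]$. Therefore

$$f(x^k)-f(z^{k,i})\le\mathrm{Pred}_{k,i}/\bar\theta.$$

By (15) and (10),

$$f(y^k)-f(x^k)\le2K\,\mathrm{Pred}_{k,i}\le\mathrm{Pred}_{k,i}/\bar\theta.$$

Adding these two inequalities gives (14). ∎

Finally, (5), (8) and (9) give $\mathrm{Ared}_{k,i}\ge\mathrm{Pred}_{k,i}-\kappa\delta_{k,i}(r_k+\delta_{k,i})$. So a trial is accepted whenever

$$\mathrm{Pred}_{k,i}\ge2\kappa\,\delta_{k,i}(r_k+\delta_{k,i}).\tag{16}$$

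**Theorem 1.** *Under (A1)–(A4), if Step I succeeds, then $x^{k+1}$ is defined after finitely many trials.*

**Proof.** Each $\theta_{k,i}$ exists, because (10) is a closed condition satisfied by $\theta=0$. Rejections shrink the radius geometrically. If $h(x^k)=0$, a small enough radius ends the loop in (c) or (d). If $h(x^k)>0$, then $\mathrm{Pred}_{k,i}\ge a_k/2>0$, so (16) holds once the radius is small enough. ∎

## 4. Convergence results

From now on the run is infinite; in particular, Step I never fails. Put

$$V_k=\psi(x^k,\theta_k)-\psi(x^{k+1},\theta_k).$$

If trial $i$ is accepted, then $V_k=\mathrm{Ared}_{k,i}\ge0.1\,\mathrm{Pred}_{k,i}$. At a null step, $V_k=h(x^k)=0$. In both cases, by (3) and (10),

$$V_k\ge0.05\,(1-\alpha)\,h(x^k)\ge0.\tag{17}$$

### 4.1. Convergence to feasible points

**Theorem 2.** *Under (A1)–(A4), $\sum V_k<\infty$ and $\sum h(x^k)<\infty$. The sequences $\{x^k\}$ and $\{y^k\}$ have the same limit points, and these are feasible.*

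**Proof.** Adding a constant to $f$ changes neither the run nor $V_k$. We may therefore assume that $0\le f-h\le B$ on $\Omega$ for some $B$. Then $\psi=h+\theta(f-h)$ is nonnegative, and its slope in $\theta$ lies in $[0,B]$. Since $\nu_{k+1}\le\theta_k\le\nu_k+\omega_k$,

$$V_k\le\psi(x^k,\nu_k)-\psi(x^{k+1},\nu_{k+1})+B\omega_k.$$

Summing gives $\sum V_k\le\psi(x^0,\theta_{-1})+B\sum\omega_k<\infty$. The remaining claims follow from (17) and (2). ∎

### 4.2. Convergence to optimality

**Theorem 3.** *Under (A1)–(A5), there is $\mu>0$ such that, for all large $k$,*

$$\mu\|d_k\|\le\max\{r_k,\ 5\sqrt{V_k}\}.\tag{18}$$

*Consequently $d_k\to0$. More generally, $P_{\pi_k}(y^k-v_k)-y^k\to0$ whenever $v_k-\nabla f(y^k)\to0$.*

**Proof.** Put $\mu=\min\{\tau,\ c\bar\theta/(8\kappa),\ \delta_{\min}/R\}$. Fix $k$ with $\mathrm{tol}_k\le\tau$ and write $\rho=\mu\|d_k\|$. We may assume that $r_k\le\rho$, since otherwise (18) already holds. Lemmas 1 and 2 then give, at every trial,

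$$\mathrm{Pred}_{k,i}\ge4\kappa\rho\min\{\rho,\delta_{k,i}\}.\tag{19}$$

If $\delta_{k,i}\le\rho$, then (19) implies (16), and the trial is accepted. Thus every rejected radius exceeds $\rho\ge r_k$, which excludes a null step. The first radius is at least $\delta_{\min}\ge\rho$, and a rejection divides the radius by at most 10. So the accepted radius is at least $\rho/10$. Applying (19) to the accepted trial gives

$$V_k\ge0.1\cdot4\kappa\rho\cdot\rho/10\ge\rho^2/25,$$

which proves (18).

Since $r_k\to0$ and $V_k\to0$, we get $d_k\to0$. Projections are nonexpansive, so by (A4)

$$\|P_{\pi_k}(y^k-v_k)-y^k\|\le\|d_k\|+\|v_k-g_k\|\to0.\qquad∎$$

**Remark 2.** Taking for $v_k$ the last simplex gradient of iteration $k$ gives [4, Theorem 6], and taking $v_k=\nabla f(y^k)$ gives [4, Theorem 7]. Both now hold for the whole sequence. If $\sum r_k^2<\infty$, then (18) also gives $\sum\|d_k\|^2<\infty$.

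For problem (1), MFCQ at a feasible point $\bar x$ means that $C'(\bar x)$ has rank $m$ and that $C'(\bar x)(\hat x-\bar x)=0$ for some interior point $\hat x$ of $\Omega$. The KKT conditions, with the multipliers of the bounds eliminated, say that some $\lambda\in\mathbb R^m$ satisfies

$$\langle\nabla f(\bar x)+C'(\bar x)^T\lambda,\ x-\bar x\rangle\ge0\quad\text{for all }x\in\Omega.$$

We use the standard fact that, when the objective is differentiable and the constraints are affine, these conditions hold at every minimizer without any qualification [11, Chapter 3].

**Theorem 4.** *Under (A1)–(A5), every limit point $\bar x$ of $\{x^k\}$ at which MFCQ holds is a KKT point of (1).*

**Proof.** By Theorem 2, $\bar x$ is feasible and $y^k\to\bar x$ along a subsequence. The point $y^k+d_k$ minimizes $\frac12\|z-y^k+g_k\|^2$ over $z\in\pi_k$. Hence there is $\lambda_k\in\mathbb R^m$ with

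$$\langle d_k+g_k+A_k^T\lambda_k,\ x-y^k-d_k\rangle\ge0\quad\text{for all }x\in\Omega.$$

Divide by $1+\|\lambda_k\|$, and refine the subsequence so that $(1,\lambda_k)/(1+\|\lambda_k\|)\to(\xi,\lambda)$. Then $\xi\ge0$ and $\xi+\|\lambda\|=1$. By Theorem 3 and (A4),

$$\langle\xi\nabla f(\bar x)+C'(\bar x)^T\lambda,\ x-\bar x\rangle\ge0\quad\text{for all }x\in\Omega.\tag{20}$$

If $\xi=0$, the left side is an affine function of $x$ that is nonnegative on $\Omega$ and vanishes at the interior point $\hat x$. Its gradient $C'(\bar x)^T\lambda$ is then zero. The rank condition gives $\lambda=0$, contrary to $\xi+\|\lambda\|=1$. So $\xi>0$, and dividing (20) by $\xi$ gives the KKT conditions. ∎

**Remark 3.** Apart from (9), the line search enters Section 4 only through (13). This has two consequences.

(i) Theorem 5 of [4] asserts (13) for all large $k$ when $\|d_k\|$ is bounded away from zero. Under any reading of the line search that makes this assertion true, the proof of Theorem 3 shows that $\|d_k\|$ cannot be bounded away from zero. The proof of Theorem 4 then applies along a subsequence on which $d_k\to0$. This recovers Theorems 6–8 of [4] under that reading.

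(ii) If $L_2<2$, Theorems 3 and 4 hold with the printed simple decrease test and any cut-off. To see this, take $\sigma=(2-L_2)/4$ and replace $\tau$ by $\sigma/\kappa$. For $r_k\le\tau\|d_k\|$ and $0<t\le1$, Taylor's formula, (A4) and (7) give

$$f(y^k+td_k)-f(y^k)\le-(1-L_2/2-\kappa\tau)\,t\|d_k\|^2=-\sigma t\|d_k\|^2.$$

The printed search therefore selects $t_{\max}$, this step satisfies (11), and (13) follows as in Lemma 1.

## 5. An example

We show that the correction in Remark 1 is needed already when $L_2=2$. The example adapts a classical oscillation of descent methods [12, Section 6.3]. Take

$$f(x)=x_1^2,\qquad C(x)=x_2,\qquad\Omega=[-3,3]^2,\qquad r_k=\sigma2^{-k},\qquad\delta_{k,0}=\delta_{\min}=5,$$

with any $\sigma\in(0,1)$. We claim that

$$x^k=y^k=(-1)^k(1+2r_k)\,e_1$$

is a run of the algorithm printed in [4].

Interpolate at $x^k$, $\ x^k-(-1)^kr_ke_1$ and $x^k+r_ke_2$. These points lie in $\Omega$ and give

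$$A_k=(0\ \ 1),\qquad g_k=(-1)^k(2+3r_k)\,e_1,$$

so (A1)–(A4) hold. Since $x^k-g_k=x^{k+1}\in\pi_k$, we have $d_k=-g_k$ and $t_{\max}=1$. Moreover,

$$f(x^k)-f(x^k+d_k)=r_k(2+3r_k)>0.$$

The simple decrease test thus admits $z^{k,0}=x^k+d_k=x^{k+1}$. This point is feasible, so $\mathrm{Ared}_{k,0}=\mathrm{Pred}_{k,0}\ge0$ and it is accepted. This proves the claim.

In this run $\|d_k\|\to2$. The limit points $\pm e_1$ satisfy MFCQ, and neither is a KKT point.

Hypothesis (A5) cannot be dropped either. Use test (11) with $\mathrm{tol}_k=1$. The search stops at $t=1$ and fails, because $r_k<\sigma(2+3r_k)$. The fallback of [4], polling the directions $\pm d_k$, then produces the same iterates.

## 6. Conclusions

With a sufficient decrease line search, the convergence of IR-DFO reduces to three estimates. The line search decreases $f$ by (13), the predicted reduction inherits this decrease by (14), and the actual reductions are summable by Theorem 2. Under (A1)–(A5), they give feasibility and vanishing projected gradients along the whole of any infinite run, and the KKT conditions at every limit point satisfying MFCQ. The proof also shows that the interpolation radius need not be tied to the infeasibility.

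## References

[1] J.M. Martínez, E.A. Pilotta, Inexact-restoration algorithm for constrained optimization, J. Optim. Theory Appl. 104 (2000) 135–163.

[2] L.F. Bueno, A. Friedlander, J.M. Martínez, F.N.C. Sobral, Inexact restoration method for derivative-free optimization with smooth constraints, SIAM J. Optim. 23 (2013) 1189–1213.

[3] P.S. Ferreira, E.W. Karas, M. Sachine, F.N.C. Sobral, Global convergence of a derivative-free inexact restoration filter algorithm for nonlinear programming, Optimization 66 (2017) 271–292.

[4] M.B. Arouxét, N.E. Echebest, E.A. Pilotta, Inexact Restoration method for nonlinear optimization without derivatives, J. Comput. Appl. Math. 290 (2015) 26–43.

[5] A. Fischer, A. Friedlander, A new line search inexact restoration approach for nonlinear programming, Comput. Optim. Appl. 46 (2010) 333–346.

[6] L.F. Bueno, J.M. Martínez, On the complexity of an inexact restoration method for constrained optimization, SIAM J. Optim. 30 (2020) 80–101.

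[7] E.G. Birgin, L.F. Bueno, T. Martini, D. Moreno, T.A. Senne, T. Siqueira, A general merit function-based global convergent framework for nonlinear optimization, Optimization Online preprint, 2024.

[8] S. Bellavia, N. Krejić, B. Morini, Inexact restoration with subsampled trust-region methods for finite-sum minimization, arXiv:1902.01710.

[9] S. Bellavia, N. Krejić, B. Morini, S. Rebegoldi, A stochastic first-order trust-region method with inexact restoration for finite-sum minimization, arXiv:2107.03129.

[10] A.R. Conn, N.I.M. Gould, Ph.L. Toint, Trust-Region Methods, SIAM, Philadelphia, 2000.

[11] D.P. Bertsekas, Nonlinear Programming, second ed., Athena Scientific, Belmont, 1999.

[12] J.E. Dennis, R.B. Schnabel, Numerical Methods for Unconstrained Optimization and Nonlinear Equations, Prentice-Hall, Englewood Cliffs, 1983.
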